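# Herding Independent Bits Can Be as Slow as Monte Carlo for Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite state space, herding matches moments at rate $O(1/t)$, against $O(1/\sqrt t)$ for random sampling. We show that this advantage can take exponentially long to appear, even for $n$ independent bits with linear features whose Gram matrix is arbitrarily close to the identity. For every $\eta>0$ we construct such a model on which herding, started at zero and with any tie-breaking, has error at least $c\sqrt n\,t^{-1/2-\eta}$ at every time $t\le e^{cn}$, and at least $e^{\Omega(n)}/t$ ever after. Upper bounds show that the exponent $1/2$ and the exponential order are both optimal. On the same model, the fully corrective conditional gradient algorithm converges linearly, with a time constant $O(n^2)$.

## 1. Introduction

Given a feature map $\Phi$ on a set $\mathcal X$ and a vector $\mu$ in the marginal polytope $\mathcal M=\operatorname{conv}\Phi(\mathcal X)$, herding (Welling, 2009) iterates

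$$x_{t+1}\in\arg\max_{x\in\mathcal X}\langle w_t,\Phi(x)\rangle,\qquad w_{t+1}=w_t+\mu-\Phi(x_{t+1}).$$

Its error is $\mathcal E_t=\|\mu-\frac1t\sum_{s\le t}\Phi(x_s)\|$. Bach, Lacoste-Julien and Obozinski (2012) identified this recursion with a conditional gradient method and discussed the two guarantees

$$\mathcal E_t=O(R/\sqrt t),\qquad \mathcal E_t\le 2R^2/(dt), \tag{1}$$

the second due to Chen et al. (2010). Here $R$ is the diameter of $\mathcal M$ and $d$ is the distance from $\mu$ to its relative boundary. They also proved that $d>0$ for finite-dimensional models with full support.

A single rare event can make $d$ tiny, so one would like to remove $d$ from (1). There are reasons to expect that this is possible. For corrective conditional gradient methods, $d$ can be replaced by a condition number of $\mathcal M$. For herding on a polytope, $t\mathcal E_t$ is bounded uniformly in $\mu$. For the independent bits in the experiments of Bach et al., that bound is only $O(\sqrt n)$.

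We show that an arbitrarily small distortion of this last example destroys the fast rate. Our results are as follows.

- For independent bits with nearly orthonormal features, the first bound in (1) is tight up to a factor $t^{\eta}$, on one instance, at all times up to $e^{cn}$. No guarantee $\operatorname{poly}(n)\,t^{-\beta}$ with $\beta>1/2$ is possible.
- On this class, the best constant in the $O(1/t)$ rate is $e^{\Theta(n)}$. This separates herding exponentially from its fully corrective variant.
- On the same class, with an initial vector of norm $O(R)$, the factor $R^2/d$ in (1) cannot be replaced by a smaller power of itself.

## 2. Mean estimation for independent bits

**Instances.** Let $\mathcal X=\{0,1\}^n$, $\Phi(x)=Ax$ and $\mu=Ap$, where $A\in\mathbb R^{n\times n}$ and $p\in[0,1]^n$. Thus $\mu$ is the mean feature vector of independent bits with probabilities $p_i$, which we call *targets*. An instance is *$\varepsilon$-orthonormal* if $Q=A^\top A$ satisfies $\|Q-I\|\le\varepsilon$. Unmarked norms are Euclidean or spectral. For $\varepsilon\le1/2$, the diameter $R$ is of order $\sqrt n$.

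**Runs.** Unless stated otherwise, $w_0=0$. A *run* is any sequence allowed by the recursion, so $x_1$ and all later ties are arbitrary. Set $y(t)=\sum_{s\le t}(x_s-p)$, and call $\lambda(t)=Qy(t)$ the *field*. Then $w_t=-Ay(t)$ and $\mathcal E_t=\|w_t\|/t$. Writing $x(t)=x_{t+1}$ and $\Delta f(t)=f(t+1)-f(t)$, herding becomes

$$\Delta y=x-p,\qquad x_i=1\ \text{ if }\lambda_i<0,\qquad x_i=0\ \text{ if }\lambda_i>0. \tag{2}$$

We say that bit $i$ *fires* when $x_i=1$. To specify an instance it suffices to give $Q$ and $p$. If $Q=I$, then $|y_i|\le1$ at all times, so $\mathcal E_t\le\sqrt n/t$.

## 3. Related work

### 3.1 Boundedness of herding

Gelfand et al. (2010) derived the $O(1/t)$ rate from the perceptron cycling theorem. Bounds uniform in $\mu$ follow from the invariant sets of Adler et al. (2005). Harks (2026) gives quantitative bounds for such greedy dynamics, and Czerwiński et al. (2026) give a bound exponential in the dimension for greedy vector balancing.

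The closest work is that of Harvey and Samadi (2014). They pointed out that the perceptron argument hides exponential factors, proved lower bounds polynomial in the dimension, and designed a different, near-optimal algorithm. Binder and Martinetz (2010) showed that the constant is unbounded already in dimension three, if the point set is allowed to degenerate. We know of no earlier superpolynomial lower bound for herding on well-conditioned polytopes. The difficulty is that herding, unlike the perceptron or online balancing, has no adversary to choose its updates.

### 3.2 Conditional gradient algorithms

The usual lower bound (Jaggi, 2013) rests on sparsity and applies only while $t$ is below the dimension. Fast rates for predetermined step sizes on polytopes (Bach, 2021; Wirth et al., 2023) depend on the position of the solution.

The rates of Lacoste-Julien and Jaggi (2015) do not. They show that the fully corrective method, which minimizes over the hull of all visited points, contracts the objective gap by $1-(\text{width}/\text{diameter})^2/(4\kappa)$ per step. Here $\kappa$ is the condition number of the objective, and the pyramidal width of $[0,1]^n$ is $n^{-1/2}$. For our instances with $\varepsilon\le1/2$, the squared error therefore contracts by $1-1/(12n^2)$ per step, whatever the target.

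### 3.3 Borrowed tools

We use the S-matrices of Hadamard spectroscopy (Harwit and Sloane, 1979), a discrete form of the comparison inequality for reflected paths of Tanaka (1979), and the three-phase clocking of the parametron (Goto, 1959). The potential in Proposition 1 adapts one used for polyhedral hysteresis operators (Desch and Turi, 1999).

## 4. Herding on a nearly orthonormal cube

### 4.1 Upper bounds

Bounds of the following kind are known. We include a proof to fix the scale of the lower bound.

**Proposition 1.** *On an $\varepsilon$-orthonormal instance with $\varepsilon\le1/2$, every run satisfies*
$$\mathcal E_t\le\min\big\{\sqrt{2n/t},\ 5n\,e^{4\varepsilon^2n}/t\big\}.$$

**Proof.** Since $\langle w_t,w_{t+1}-w_t\rangle\le0$, we have $\|w_{t+1}\|^2\le\|w_t\|^2+2n$. This gives the first bound.

Let $\pi_J$ be the orthogonal projection onto the span of the columns $A_i$, $i\in J$. For $i\notin J$ we have $\|\pi_JA_i\|^2\le2\varepsilon^2$ and $\|\pi_J^\perp A_i\|^2\ge1/2$. Define $r_0=0$, $r_{k+1}^2=r_k^2+(2\varepsilon r_k+3\sqrt n)^2$, and
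$$\Psi(w)=\max_J\big(\|\pi_J^\perp w\|^2+r_{|J|}^2\big).$$
Let $J$ attain the maximum at $w=w_{t+1}$, and let $k=|J|$. Comparison with $\emptyset$ gives $\|\pi_Jw\|\le r_k$. For $i\notin J$, comparison with $J\cup\{i\}$ gives
$$|\langle\pi_J^\perp w,A_i\rangle|>\sqrt2\,\varepsilon r_k+\tfrac32\sqrt n\ \ge\ |\langle\pi_Jw,A_i\rangle|+|\langle w-w_t,A_i\rangle|.$$
Hence $\langle w_t,A_i\rangle$ has the sign of $\langle\pi_J^\perp w,A_i\rangle$. By (2), $\langle\pi_J^\perp w,w-w_t\rangle\le0$, so $\Psi(w_{t+1})\le\Psi(w_t)$. Therefore $\|w_t\|^2\le\Psi(0)=r_n^2\le18n^2e^{8\varepsilon^2n}$. ∎

### 4.2 The lower bound

**Theorem.** *For all $\varepsilon,\eta\in(0,1/2)$ there is $c>0$ with the following property. For every $n\ge1/c$ there is an $\varepsilon$-orthonormal instance on $n$ bits on which every run satisfies*
$$\mathcal E_t\ \ge\ c\sqrt n\,\min\big\{t^{-1/2-\eta},\ e^{cn}/t\big\}\qquad\text{for all }t\ge1.$$

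Some targets in this instance are zero, but the phenomenon is not confined to the boundary. Fix any finite horizon. A sequence that is not a run violates a strict inequality in (2), so it is not a run for nearby $(Q,p)$ either. Up to that horizon, the bound thus holds with half the constant on a whole neighbourhood of $(Q,p)$. This neighbourhood contains an open set of models with full support.

The theorem follows from the next statement, proved in Section 5.

**Proposition 2.** *For all $\varepsilon,\eta\in(0,1/2)$ there are constants $C,c_0>0$ and $\ell,t_1\ge2$ such that, for each integer $L\ge1$, some $\varepsilon$-orthonormal instance $\mathcal I_L$ with at most $CL$ bits satisfies*
$$\|w_t\|\ge c_0\min\{t,\ell^L\}^{(1-\eta)/2}$$
*on every run and for all $t\ge t_1$.*

**Proof of the theorem.** If $Q$ is block diagonal, the blocks evolve separately and their values of $\|w_t\|^2$ add. Take one copy of $\mathcal I_{L^*}$ with $L^*=\lfloor n/(3C)\rfloor$, and $\lfloor n/(6CL^3)\rfloor$ copies of each $\mathcal I_L$. At least $n/3$ bits remain. Leave them uncoupled, with target $1/(2t_1)$.

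For $t\le t_1$, each uncoupled bit has $|y_i|\ge1/(2t_1)$. For $t_1\le t\le\ell^{L^*}$, put $L=\lceil\log_\ell t\rceil$. At least $n/(6CL^3)$ blocks have norm at least $c_0t^{(1-\eta)/2}$, and $L^3=O(t^\eta)$. For larger $t$, the copy of $\mathcal I_{L^*}$ alone has norm $e^{\Omega(n)}$. ∎

## 5. Construction

A bit with a small target behaves as a leaky peak detector: it follows an external signal upwards at once, and then sinks at rate $p_i$. A group of $m$ such bits, displaying a Hadamard pattern, can lift one bit of the next group to about $\varepsilon\sqrt m$ times their own height. Serving the whole next group takes about $m$ patterns. Heights thus grow like the square root of time.

Errors are amplified as well. We therefore separate runs of $M$ groups by *twins*, which regenerate the signal from its timing alone. A controller, also made of herded bits, produces the first signal.

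**Conventions.** It suffices to assume $\varepsilon\le1/100$ and build a $4\varepsilon$-orthonormal instance. We choose, in order:

1. an integer $M\ge9$ with $\frac{M-8}{2M+6}>\frac{1-\eta}2$;
2. a small $\theta>0$ with $1/\theta$ an integer;
3. a large $m$ with $m+1$ a power of two.

Constants in $O(\cdot)$ depend only on $\varepsilon$ and $M$. The notation $o(\cdot)$ refers to $m\to\infty$ with $\theta$ fixed. Both are uniform in $L$, in the stage and in time.

### 5.1 The cascade

**Couplings.** Let $H$ be the Sylvester–Hadamard matrix of order $m+1$ with its first row and column deleted. It is symmetric, $H\mathbf 1=-\mathbf 1$, and $H^2=(m+1)I-\mathbf 1\mathbf 1^\top$. Put
$$B=-\frac{\varepsilon H}{\sqrt{m+1}},\qquad S=\frac{\mathbf 1\mathbf 1^\top-H}2,\qquad K=\frac{\varepsilon\sqrt{m+1}}2,\qquad\gamma=m^{-2}.$$
The entries of $S$ are $0$ or $1$, and
$$BS=KI,\quad\|B\|\le\varepsilon,\quad\|Bx\|_\infty\le\tfrac{2K}m\|x\|_1,\quad\|B\mathbf 1\|_\infty\le\tfrac{2K}m. \tag{3}$$

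The cascade has $L$ stages. Each consists of a *twin block* $(y_+,y_-)$ followed by an *amplifier block* $(y_1,\dots,y_M)$, every group having $m$ bits. Define
$$z_\pm=y_\pm\mp\gamma y_1,\qquad z_l=y_l-By_{l+1}\ \ (l<M),\qquad z_M=y_M-\gamma B(y_+'+y_-').$$
Primes refer to the next stage, and $y'_\pm=0$ for the last one. Let $y^\top Qy$ be the sum of the squared norms of all these vectors. Then $\|Q-I\|\le3\varepsilon$. Only consecutive blocks are coupled, through matrices of norm $O(\gamma)$. The fields are
$$\lambda_\pm=z_\pm-u,\qquad\lambda_1=z_1-v,\qquad\lambda_l=z_l-Bz_{l-1}\ \ (l\ge2), \tag{4}$$
where $v=\gamma(z_+-z_-)$, and the *input* of the next stage is $u'=\gamma Bz_M$. Until Section 5.6, the input $u$ of the first stage is an external signal.

**Targets.** Each stage has a *scale* $(a,T)$. Set
$$\nu=\frac a{10m^2T},\qquad\alpha_1=\frac{\gamma a}{10},\qquad D_1=m^3T,\qquad\theta_1=\frac1m,$$
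and, for $2\le l\le M$,
$$\theta_l=\theta^{2^{M-l}},\qquad\alpha_l=\frac K2\alpha_{l-1},\qquad b_l=4D_{l-1},\qquad D_l=\frac{mb_l}{\theta_l}.$$
All bits of a group share a target: $p_+=\nu$, $p_-=2\nu$ and $p_l=\alpha_l/D_l$.

The first scale is $(a_1,T_1)=(m^4,6m^6)$, and successive scales satisfy $a'=\gamma K\alpha_M$ and $T'=4mD_M$. The ratios $G=a'/a$ and $\ell=T'/T$ do not depend on the stage. They equal $m^{M/2-4+o(1)}$ and $m^{M+3+o(1)}$, so
$$\ell^{(1-\eta)/2}\le G\le\ell. \tag{5}$$
In every stage, $\alpha_1\ge m$ and $\nu\le m^{-2}$, and all targets beyond its twin block are at most $\nu$.

Finally, put $P_l=m\alpha_lp_l$. Since $P_l/P_{l-1}\ge\varepsilon^2\theta_l/64$, and $\prod_{l'>l}\theta_{l'}=\theta_l/\theta$ for $l\ge2$, we have for all $l$
$$\theta_lP_l=O(\theta P_M),\qquad P_l/m=o(P_M/\sqrt m),\qquad m\alpha_1p_M=o(P_M/\sqrt m). \tag{6}$$

### 5.2 Signals

Let $\psi_T$ be the symmetric tent function of height $1$ supported on $[0,T/m]$. Let $e_1,\dots,e_m$ be the coordinate vectors and $e_0=0$. An input *carries* a sequence of symbols $\omega_0,\omega_1,\dots\in\{0,\dots,m\}$ if
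$$\|u(iT+t)-a\psi_T(t)e_{\omega_i}\|_\infty\le a/100\qquad(i\ge0,\ 0\le t\le T). \tag{7}$$
The intervals $[iT,(i+1)T]$ are *slots*, grouped into consecutive *sweeps* of $m$ slots. For each symbol $\omega$ we now define a word $\sigma(\omega)$ of length $\ell$ that will make a stage emit $\omega$.

**Profiles.** For $l\ge2$, cut the real line at the multiples of $b_l$, and assign the resulting intervals cyclically to the $m$ bits of group $l$ as their *turns*. Let
$$\phi_{l,j}(t)=\max\{0,\ 1-\operatorname{dist}(t,\text{turns of }j)/b_l\}.$$
With $\odot$ the entrywise product, define
$$\tau_M=\alpha_M\psi_{T'}Se_\omega,\qquad\tau_{l-1}=K^{-1}S(\phi_l\odot\tau_l).$$
We have $\sum_j\phi_{l,j}=2$, and $\sum_j|\phi_{l,j}'|=2/b_l$ almost everywhere. By downward induction, each entry of $\tau_l$ lies in $[0,\alpha_l]$ and is $p_l/2$-Lipschitz. Indeed, the slope at level $l-1$ is at most $K^{-1}(2\alpha_l/b_l+p_l)\le3p_{l-1}/8$. All the $\tau_l$ vanish outside $(0,W)$, where $W=T'/m=4D_M$. The *profile* of $\omega$ is
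$$\bar\tau=(\alpha_1\mathbf 1+\tau_1,\ \tau_2,\dots,\tau_M).$$

**Words.** The function $h_j(r)=\bar\tau_{1,j}(rmT)/\alpha_1$ takes values in $[1,2]$, is $m^{-2}$-Lipschitz, and does not depend on the scale. For each $j$, choose integers $0=r_0<r_1<\cdots$, ending at $\ell/m$, such that
$$r_{i+1}-r_i=m\,h_j(r)+O(1)\qquad\text{for all }r\in[r_i,r_{i+1}+1]. \tag{8}$$
To obtain them, note that the measure $dr/(mh_j(r))$ on $[0,\ell/m]$ has mass at least $m$. Split it into intervals of equal mass in $[1,1+1/m]$, and round the endpoints.

The word $\sigma(\omega)$ consists of $\ell/m$ sweeps, numbered from $0$. The $j$-th symbol of sweep $r$ is $j$ if $r$ is one of the $r_i$ chosen for $j$, and $0$ otherwise. Every word thus begins with $1,2,\dots,m$. We call the sweeps $r_1-1,r_2-1,\dots$ the *service sweeps* of $j$.

Extend $\sigma$ to sequences by concatenation. Let $u^*$ be the signal that carries $\sigma^L(111\cdots)$ at scale $(a_1,T_1)$ with no error in (7). In Sections 5.3–5.5, the cascade follows (2) and (4), and we assume
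$$\|y(0)\|_\infty\le60,\qquad\|u(t)-u^*(t)\|_\infty\le\tfrac1{10}\ \text{ for the first stage and all }t\ge0. \tag{9}$$

### 5.3 Feedback from later stages

Since $Q$ is symmetric, later stages act on earlier ones. Their states become huge, but they move slowly.

**Proposition 3.** *In every stage, $z_\pm\ge u-O(1)$ entrywise at all times. For a time interval $[s,t]$, let $Z=1+\nu(t-s)+\max_{[s,t]}\|u\|_\infty$. During this interval, the twins fire $O(mZ)$ times in total, and $\gamma\|y_1-y_1(s)\|=O(m^{-3/2}Z)$.*

**Proof.** In one step, the field of a twin changes by its firing indicator plus a term of absolute value at most $1/2$. It starts at $O(1)$ and increases whenever it is negative. This proves the first claim.

Now consider any block other than the first twin block, and let $y,\lambda,x,p$ refer to its $n_0\le Mm$ bits. Its field is $\lambda=Q_0y-F$, where $Q_0$ is a principal submatrix of $Q$, and $F$ is a linear function of the adjacent blocks with norm $O(\gamma)$. Thus $\Delta\lambda=Q_0x-\varphi$, where $\varphi=Q_0p+\Delta F$ has norm $o(1)$.

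Write $\|f\|_*^2=f^\top Q_0^{-1}f$, and let $\lambda^-$ be the negative part of $\lambda$. For every vector $f\ge\mathbf 1$,
$$\|\lambda+Q_0x-f\|_*^2-\|\lambda-f\|_*^2=2\langle\lambda-f,x\rangle+x^\top Q_0x\le-2\|\lambda^-\|_1. \tag{10}$$
Let $\rho$ be the $\|\cdot\|_*$-distance from $\lambda$ to $\{f\ge\mathbf 1\}$, so that $\rho\le2(\|\lambda^-\|+\sqrt{n_0})$. By (10), firing never increases $\rho$, and reduces it by at least $1/4$ when $\rho\ge4\sqrt{n_0}$. Hence $\rho=O(\sqrt m)$ at all times. Applying (10) repeatedly, with $f$ the nearest point at time $s$, gives for $t'\in[s,t]$
$$\|y(t')-y(s)\|=O\Big(\sqrt m+\|p\|(t-s)+\sum_{[s,t)}\|\Delta F\|\Big). \tag{11}$$

Let $N_f$ be the number of firings of the given twin block in $[s,t)$. Let $\Gamma$ be the largest left-hand side of (11), over $t'$ and over all later blocks. Each later block fires $O(\sqrt m\,\Gamma+m\nu(t-s))$ times. The total variation of a block is at most its number of firings plus $\|p\|_1(t-s)$. So (11) yields
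$$\Gamma=O(\sqrt m\,Z+\gamma\sqrt m\,\Gamma+\gamma N_f).$$
Each twin has $z\ge-O(Z)$ at time $s$, and $z\le Z$ at its last firing. Hence $N_f=O(m(Z+\gamma\Gamma))$. As $\gamma=m^{-2}$, the two estimates give $\Gamma=O(\sqrt m\,Z)$ and $N_f=O(mZ)$. ∎

### 5.4 Regeneration

A pulse lifts two twins to the same height, after which they sink at different rates. Their difference measures the time since the pulse, whatever its exact height was. This turns the relative error $1/100$ of (7) into $O(1/m)$.

**Proposition 4.** *Suppose the input of a stage carries $\sigma(\omega_0)\sigma(\omega_1)\cdots$. Within $[iT',(i+1)T']$, measure time from $iT'$ and let $\bar\tau$ be the profile of $\omega_i$. Then*
$$-O(\alpha_1/m)\le v_j\le\bar\tau_{1,j}+O(\alpha_1/m),$$
*and $v_j=\bar\tau_{1,j}+O(\alpha_1/m)$ during the service sweeps of $j$. Moreover, $\|z_\pm\|_\infty\le2a$ always, and $z_{+,1}\ge a/2$ at all times after the very first slot.*

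**Proof.** Fix $j$ and omit it from $z_\pm$ and $u$. Write $\approx$ for equality up to $O(a/m)$. On an interval $[s,t]$ of at most $3m$ sweeps we have $Z=O(a)$, so by Proposition 3 the change in $\gamma y_1$ is $\approx0$. It follows that
$$z_\pm(t)\approx\max\Big\{z_\pm(s)-p_\pm(t-s),\ \max_{s\le t'\le t}\big[u(t')-p_\pm(t-t')\big]\Big\}. \tag{12}$$
The lower estimate holds because $z_\pm\ge u-O(1)$ and firing only raises $z_\pm$. For the upper estimate, consider the last firing in $[s,t)$, if any; at that time $z_\pm\le u$. Note also that the leak over one sweep is $\approx0$.

Call a slot with symbol $j$ a *pulse*. The maximum $u^{\max}$ of $u$ over a pulse lies in $[0.99a,1.01a]$, while $u\le0.01a$ in all other slots. The first pulse occurs in the first sweep. Until then, (12) gives $z_+\approx z_-$ and $|z_\pm|\le0.02a$.

Suppose both twins are at most $0.95a$ when a pulse starts. By (12), both are $\approx u^{\max}$ when it ends, with an error independent of the past. By (8), the next pulse starts $mh_j+O(1)$ sweeps later. Until then, at elapsed time $t$,
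$$z_\pm\approx u^{\max}-p_\pm t\ge0.55a,\qquad z_+-z_-\approx\nu t.$$
During the service sweep, and at the start of the next pulse, $\nu t\approx ah_j/10\ge a/10$. Both twins are then again at most $0.95a$, which closes the induction. During a pulse, (12) shows that $z_+-z_-$ stays between $0$ and its starting value, up to $O(a/m)$.

Multiplying by $\gamma$ gives the claims, since $\gamma ah_j/10=\bar\tau_{1,j}$. Junctions between words need no separate treatment: every word pulses $j$ in its first sweep, and there $h_j=1+O(m^{-2})$ for both words. ∎

### 5.5 Amplification

**Proposition 5.** *If the input of a stage carries $\sigma(\omega_0)\sigma(\omega_1)\cdots$ at scale $(a,T)$, then $u'$ carries $\omega_0\omega_1\cdots$ at scale $(a',T')$.*

**Proof.** Let $x,p,\lambda$ refer to the amplifier block, and put $\xi=(z_1,\dots,z_M)$ and $\Lambda=\sqrt m\,\alpha_M$. Let $V$ be the map $(y_l)\mapsto(y_l-By_{l+1})$, with $y_{M+1}=0$. Then
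$$\Delta\xi=V(x-p)+\chi,\qquad\lambda=V^\top\xi-(v,0,\dots,0),$$
where $\chi=(0,\dots,0,-\gamma B\Delta(y'_++y'_-))$.

Consider one period of length $T'$, with time measured from its start. We prove the following claim: if $\|\xi-\bar\tau\|\le\Lambda/1000$ at time $0$, then the same holds at time $T'$, and $\|\xi-\bar\tau\|\le\Lambda/200$ in between.

This suffices. All profiles agree at their endpoints, and at the very start $\|\xi-\bar\tau\|=O(\sqrt m\,\alpha_1)=o(\Lambda)$. Moreover $\gamma B\tau_M=a'\psi_{T'}e_\omega$, so the error in $u'$ is at most $\gamma\varepsilon\Lambda/200\le a'/100$.

*Step 1: a comparison path.* We treat the *active phase* $[0,W]$ and the *resting phase* $[W,T']$ separately. Put $\vartheta_l=\theta_l$ in the first and $\vartheta_l=1/m$ in the second. In each phase we choose fractional firings $\tilde x$, start a path $\zeta$ at $\bar\tau$, and let $\Delta\zeta=V(\tilde x-p)$. Then
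$$\Delta(\bar\tau_l-\zeta_l)=q_l-\tilde x_l,\qquad q_l=p_l\mathbf 1+\Delta\tau_l+B(\tilde x_{l+1}-p_{l+1}\mathbf 1),$$
the last term being absent for $l=M$. We view $q_l$ as a demand and $\bar\tau_l-\zeta_l$ as a backlog.

If $\|\tilde x_{l+1}\|_1\le2mp_{l+1}$, then by (3) the last term has entries of absolute value at most $6Kp_{l+1}\le p_l/4$. The entries of $q_l$ then lie in $[p_l/4,2p_l]$. We may thus define $\tilde x_l$ for $l=M,\dots,1$ in turn.

- For $l\ge2$ in the active phase, a bit fires only in its turns. In each turn it clears, at a constant rate, the backlog present when the turn began. That backlog is at most $2p_lmb_l$, so $\|\tilde x_l\|_1\le2mp_l$.
- For $l\ge2$ in the resting phase, $\tilde x_l=q_l=p_l\mathbf 1$, so $\zeta_l=0$.
- For $l=1$, each bit fires at rate $p_M\le p_1/4$ at all times. In addition, in each service sweep it clears at a constant rate the backlog present when the sweep began. Service sweeps are at most $3m$ sweeps apart.

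All entries of $\tilde x$ lie in $[0,1/2]$, and $\|\zeta_l-\bar\tau_l\|_\infty=O(\vartheta_l\alpha_l)$. In particular $\|\zeta-\bar\tau\|=O(\theta\Lambda)$.

Let $\tilde\lambda=V^\top\zeta-(v,0,\dots,0)$, with the actual $v$. For $l\ge2$, (3) and $\vartheta_{l-1}\le\vartheta_l$ give
$$\tilde\lambda_l=(\mathbf 1-\phi_l)\odot\tau_l+O(\vartheta_l\alpha_l)$$
entrywise. Combined with Proposition 4 for $l=1$, this shows that $\tilde\lambda_l\ge-O(\vartheta_l\alpha_l)$ always. It also shows that $\tilde\lambda_{l,j}\le O(\vartheta_l\alpha_l)$ whenever $\tilde x_{l,j}>0$. The one exception is the background firing of group $1$, where $\tilde\lambda_{1,j}=O(\alpha_1)$.

*Step 2: an energy inequality.* Let $\delta=\xi-\zeta$, so that $V^\top\delta=\lambda-\tilde\lambda$. Let $\bar\delta$ be the maximum of $\|\delta\|$ over the phase, and let $Y=\Lambda+\bar\delta$. We expand the square, using $\|V(x-\tilde x)\|^2\le2\|x\|_1+2\|\tilde x\|_1$ and $\vartheta_l\alpha_l\ge1$:
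$$\Delta\|\delta\|^2+2\langle\lambda,\tilde x-x\rangle\le O\Big(\sum_l\vartheta_l\alpha_l(\|x_l\|_1+\|\tilde x_l\|_1)+m\alpha_1p_M+\bar\delta\|\chi\|\Big).$$

During the phase, $\|u'\|_\infty=O(\gamma Y)$, and also $1+\nu'T'=O(\gamma\Lambda)$. Proposition 3 for the next stage therefore gives $\sum\|\chi\|=O(\gamma^2mY)=O(m^{-3}Y)$. In the last stage $\chi=0$.

On any subinterval $[s,t]$ of the phase, $V\sum(x-\tilde x)=\delta(t)-\delta(s)-\sum\chi$ has norm $O(Y)$. Together with the bounds on demand and backlog, this shows that $\sum\|\tilde x_l\|_1$ and $\sum\|x_l\|_1$ are both at most $2mp_l(t-s)+O(\sqrt m\,Y)$. Since $\sqrt m\,\vartheta_l\alpha_l\le\theta\Lambda$, summation yields
$$\|\delta(t)\|^2+2\sum_{[s,t)}\langle\lambda,\tilde x-x\rangle\le\|\delta(s)\|^2+O\big(\Pi\,(t-s)+\theta Y^2\big), \tag{13}$$
where $\Pi=\sum_l\vartheta_lP_l+m\alpha_1p_M$. By (2), each term $\langle\lambda,\tilde x-x\rangle$ is nonnegative.

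*Step 3: the active phase.* By (6), $\Pi W=O(\theta P_MW)=O(\theta\Lambda^2)$. So (13) gives $\bar\delta\le\Lambda/1000+O(\sqrt\theta\,Y)$. For small $\theta$, this implies $\bar\delta\le\Lambda/900$ and $\|\xi-\bar\tau\|\le\Lambda/800$.

*Step 4: the resting phase.* Now all entries of $\tilde x$ lie in $[p_M,1/2]$, so $\langle\lambda,\tilde x-x\rangle\ge p_M\|\lambda\|_1$. Also $\|\tilde\lambda\|=o(\Lambda)$, so $\|\lambda\|\ge\|\delta\|/2$ whenever $\|\delta\|>\sqrt\theta\Lambda$. By (6), $\Pi=o(p_M\Lambda)$. Hence, if $\|\delta\|>\sqrt\theta\Lambda$ at all times strictly between $s$ and $t$, (13) gives
$$\|\delta(t)\|^2+\tfrac12\sqrt\theta\,p_M\Lambda\,(t-s)\le\|\delta(s)\|^2+O(\theta Y^2).$$
Given $t$, let $s\le t$ be the last time in the phase with $\|\delta(s)\|\le\sqrt\theta\Lambda$, or $s=W$ if there is none. For small $\theta$ we get $\bar\delta\le\Lambda/700$.

For $t=T'$ we cannot have $s=W$, because $p_M\Lambda(T'-W)\ge\sqrt m\,\Lambda^2$ and $m$ is large. Therefore $\|\delta(T')\|=O(\sqrt\theta\Lambda)$. This proves the claim once $\theta$ is small enough in terms of $\varepsilon$ and $M$. ∎

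By induction over the stages, (9) implies that stage $k$, with scale $(a_k,T_k)=(a_1G^{k-1},T_1\ell^{k-1})$, satisfies
$$\|z_\pm(t)\|_\infty\le2a_k\ \ (t\ge0),\qquad z_{+,1}(t)\ge a_k/2\ \ (t\ge T_k). \tag{14}$$

### 5.6 Generating the first signal

It remains to make herding produce (9) by itself. From now on, "bounded" means bounded independently of $L$. Let $\kappa=\varepsilon/10$, and let $N$ be a sufficiently large bounded integer. All new diagonal entries of $Q$ are $1$.

**Gates.** Suppose for now that constants may be added to the fields. A *gate* of phase $r\in\{-1,0,1\}$ is a bit with target $1/3$ and field $\hat y+f$, where $\hat y=y+r/3$ and $|f|<1/3$ at all times.

Once $\hat y$ enters $\{-\frac13,0,\frac13,\frac23\}$, it behaves as follows. At a time $t\equiv r\pmod3$ we have $\hat y=0$, and the gate computes $\beta=1$ if $f<0$, or $\beta=0$ if $f>0$. At the next three times, $\hat y$ equals $\beta-\frac13$, then $\frac13$, then $0$.

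When a gate computes, gates of the preceding phase thus show their values, and all other gates show known constants. Although the couplings are symmetric, information travels in one direction only. A gate can compute any conjunction or disjunction of literals from the preceding phase, with arbitrarily small weights.

**The circuit.** One tick lasts three steps. The state consists of:

- a counter with digits $i_0$ modulo $T_1/3$ and $i_1,\dots,i_L$ modulo $\ell$, initially zero;
- symbols $\omega^1,\dots,\omega^L$, initially $1$, with the convention $\omega^{L+1}=1$;
- for each $j\le m$, the number $\lfloor Nu_j^*/a_1\rfloor$ in unary on $N$ bits, which is a function of $(i_0,\omega^1)$.

A tick increments the counter and replaces each $\omega^k$ by the symbol of $\sigma(\omega^{k+1})$ at the new position $i_k$. The old value of $\omega^{k+1}$ may be used here, since it changes only when $i_k$ becomes $0$, and all words begin with $1$. Thus $\omega^1$ runs through $\sigma^L(111\cdots)$. A reset signal, when on, sets the new state to the initial one instead.

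Phase $0$ holds the state in binary. Phase $1$ holds a copy of it, the reset signal, and the carries, each carry being one conjunction. Every new state bit depends on boundedly many of these, and phases $-1$ and $0$ evaluate its disjunctive normal form. The number of gates is at most a constant times $L$. We scale the weights so that their absolute sum at each gate is at most $\kappa/100$.

**Output.** Each unary bit is copied through all three phases. Each of the three copies is read by a private *output gate* of the next phase, with $f=-\kappa(\beta-\frac12)$ at reading time. The coordinates $y$ of the three output gates sum to the unary bit, with a delay of at most four steps.

Let $u_j$ be $a_1/N$ times the sum of the $3N$ output coordinates for $j$. Add $-2\langle u,y_++y_-\rangle$ to $y^\top Qy$, where $y_\pm$ belong to the first stage. This realizes (4). Since $u^*$ has slope at most $1/(3m)$, the error in $u$ is at most $a_1/N+4/(3m)\le1/10$.

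The new term also perturbs the field of an output gate by $(a_1/N)|y_++y_-|_j$. As long as
$$\|y_++y_-\|_\infty\le4a_1, \tag{15}$$
this is below $\kappa/4$ and changes no decision.

**Start-up.** We now supply the constants and the reset signal, still assuming (15). A *kicker* is a bit with target $1/3$ whose field differs from its own $y$ by less than $1/3$. On every run it has $y\in[-\frac13,\frac23]$, and $y=\frac13$ at times $t\equiv2\pmod3$.

A gate needs a constant of absolute value at most $1$. Give it $N$ private *bias bits* of target $0$, each coupled to it by $1/N$ times that constant. Couple each bias bit to a private kicker with weight $-\kappa$.

Add one *timer* bit of target $0$, coupled with weight $-60/N$ to each of $N$ further kickers. The reset gate tests, with a tiny weight, whether the timer has $y\le19$.

By induction on time, all gates have $|y|\le3$, all bias bits have $y\in\{0,1\}$, the timer has $y\in[0,41]$, and the kickers behave as stated. A bias bit that has not fired earlier has a negative field at time $2$. So from time $3$ on, all constants are in place, and from time $11$ on, all gates work as described.

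The timer is nondecreasing, and fires at each time $t\equiv2$ while its value is at most $19$. It therefore reaches $20$ between times $20$ and $60$. Consequently the states computed at times $15$, $18$ and $21$ are the initial one, and the last reset occurs at some time $t_0\in[21,60]$.

**Proof of Proposition 2.** Let $\mathcal I_L$ be the cascade together with this controller. Its size is at most a constant times $L$. The new couplings have total norm at most $3\kappa+(61+3a_1)/\sqrt N\le\varepsilon$, so $\|Q-I\|\le4\varepsilon$.

Up to time $t_0$ we have $\|y\|_\infty\le60$, which implies (15). Take $t_0$ as the origin of time for the cascade, and suppose the first input satisfies (9) up to time $t$. Continuing that input by $u^*$, we see that the cascade up to time $t+1$ is the beginning of a trajectory to which (14) applies. Since $y_++y_-=z_++z_-$, this gives (15) up to time $t+1$. The controller therefore works for one more step. By induction, (9) holds at all times.

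Returning to the original time, (14) gives $\|w_t\|\ge a_1G^{k-1}/8$ for all $k\le L$ and $t\ge60+T_1\ell^{k-1}$. Now apply (5). ∎

### 5.7 Dependence on the distance to the boundary

**Proposition 6.** *For all $\varepsilon,\eta\in(0,1/2)$ there are $\varepsilon$-orthonormal instances with $p\in(0,1)^n$ and $n$ arbitrarily large, and initial vectors with $\|w_0\|/\sqrt n$ bounded, such that every run satisfies*
$$\liminf_{t\to\infty}t\,\mathcal E_t\ge(R^2/d)^{1-\eta}.$$

**Proof.** Build $\mathcal I_L$ with $\eta'=\eta/3$ and run it for $70$ steps. Delete the bias bits and the timer, freezing their contributions to the other fields. The remaining bits have positive targets and follow herding for a principal submatrix of $Q$. Their initial vector is given by $A^\top w_0=-\lambda(70)$, so $\|w_0\|/\sqrt n$ is bounded.

The constants are in place and the reset is off, so (14) remains valid. Hence $\liminf t\mathcal E_t$ is at least a constant times $G^L$ when $L$ is large.

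All targets are at most $1/3$, and the smallest is a constant times $(G/\ell)^L$. By (5), $R^2/d$ is at most a constant times $L\,G^{L(1+\eta')/(1-\eta')}$. Since $(1-3\eta')(1+\eta')<1-\eta'$, the claim holds for large $L$. ∎

## 6. Conclusion

Finite dimension, independent variables, a trivial maximization step and almost perfect conditioning are not enough to make herding faster than Monte Carlo by a power of $t$ in subexponential time. A fast rate with polynomial constants must use more: information on $\mu$, a finer structure of the features, or a different algorithm such as the fully corrective one.

The result is a worst-case one. It uses exponentially rare bits, as the second bound in (1) forces it to, and its constant $c$ is very small. We have not determined whether the factor $t^{\eta}$ can be reduced, or whether the growth rate $\varepsilon^2$ in Proposition 1 is sharp. It also remains open whether a similar slowdown occurs for tree-structured models with their usual sufficient statistics.
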